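\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Variance analysis of multi-shot shadow estimation\\ by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-shot shadow estimation predicts properties of a quantum state from $M$ random measurement settings, each used $K$ times. Zhou and Liu [Quantum 7, 1044 (2023)] expressed its variance through the shadow-norm and a cross-shadow-norm, computed it for Pauli observables under Pauli measurements, and bounded it independently of the dimension under Clifford measurements. Their Clifford bound relies on the fourth tensor power of the Clifford group, and the shortest other proof we know relies on the 3-design theorem. Here we prove all three results from the definitions. The main step counts, in two ways, the measured Pauli operators that anticommute with a given one. No design property, Haar integral, representation theory or transitivity theorem is used. The proof gives $\|O_0\|^2_{\mathrm{Xshadow}}\leq 3\tr(O_0^2)$ for traceless $O_0$, and this constant is optimal.
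\end{abstract}

\section{Introduction}
Randomized measurements give access to many properties of a quantum system that is too large for tomography \cite{toolbox}. In the shadow estimation of Huang, Kueng and Preskill \cite{HKP}, each copy of the state is measured in a fresh random basis. Since changing the basis is often slower than repeating a measurement, experiments take several shots per basis \cite{toolbox,Seif}. These shots are correlated, and the variance has to be analyzed anew.

Zhou and Liu \cite{ZL} did so in three theorems: a general variance expression, an exact formula for Pauli measurements, and a dimension-free bound for Clifford measurements. The last is the hardest. They obtain it from the decomposition of the fourth tensor power of the Clifford group \cite{ZKGG}, with an unspecified constant. Chen and Zhu \cite{CZ} later found the exact Clifford variance, again working on four copies.

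The shortest route we know to the Clifford bound comes from Helsen and Walter \cite{HW}. They noted that, by the law of total variance, extra shots in the same basis cannot increase the variance. This reduces the theorem to its case $K=1$, which is the bound of Ref.~\cite{HKP}, and the difficulty moves into that case. Its proof takes the theorem that the Clifford group is a 3-design \cite{Webb,Zhu,KG}, and then evaluates a third Haar moment as a sum over permutations.

In this work, we keep the reduction and dispense with both of these inputs. They are replaced by the linear equation $|\mc R|\,x=\frac D2(1-x)$ of Lemma~\ref{lem:count}, whose two sides count the same set of Pauli operators. Everything takes place on one copy of the system, and no result from the literature is assumed. Theorems~\ref{th:general}--\ref{th:Cl} are the three theorems of Ref.~\cite{ZL}, with the same numbering, and their proofs are completed in Appendices~\ref{app:general}--\ref{app:Cl}. Appendix~\ref{app:more} contains by-products that the proofs do not need.

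\section{The multi-shot protocol}
In this section, we fix the notation. Let $\rho$ be a state of $n$ qubits and $D=2^n$. A unitary $U$, drawn from some ensemble, selects the projectors $\Pi_{U,\mb b}=U^\dag\ket{\mb b}\bra{\mb b}U$ with $\mb b\in\{0,1\}^n$. The dephasing in this basis and its average are
\begin{equation}
\mc M_U(B):=\sum_{\mb b}\tr(B\,\Pi_{U,\mb b})\,\Pi_{U,\mb b},\qquad \mc M:=\E_U\,\mc M_U .
\end{equation}
The protocol requires $\mc M$ to be invertible. The map $\mc M$ is self-adjoint for the trace inner product and fixes $\id$, so the same holds for $\mc M^{-1}$.

One draws $U_1,\dots,U_M$ independently and measures $K$ copies of $\rho$ in the basis of each $U_i$. From the outcomes $\mb b^{(i,j)}$ one forms
\begin{equation}
\hat\rho=\frac1{MK}\sum_{i=1}^M\sum_{j=1}^K\mc M^{-1}\big(\Pi_{U_i,\mb b^{(i,j)}}\big),
\end{equation}
which has unit trace. The estimate for a Hermitian observable $O$ is $\tr(O\hat\rho)$. We write $O_0=O-\tr(O)\id/D$ and $\|O\|_2^2=\tr(O^2)$.

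By a Pauli operator we mean one of the $D^2$ elements of $\{\id_2,X,Y,Z\}^{\otimes n}$. A unitary is Clifford if conjugation by it permutes the Pauli operators up to signs. In \emph{Clifford measurements}, $U$ is uniform in the $n$-qubit Clifford group. In \emph{Pauli measurements}, $U$ is a tensor product of independent uniform single-qubit Cliffords. In both cases, let
\begin{equation}
S_U:=\big\{P \text{ Pauli}:\ UPU^\dag\in\pm\{\id_2,Z\}^{\otimes n}\big\}
\end{equation}
be the set of $D$ commuting Pauli operators that the setting $U$ measures. A Pauli operator with a factor $X$ or $Y$ has zero diagonal, and hence
\begin{equation}\label{eq:keep}
\mc M_U(P)=\mb 1[P\in S_U]\,P,\qquad \mc M(P)=\Pr[P\in S_U]\,P .
\end{equation}

\section{The variance for a general ensemble}
In this section, we view each shot as a measurement of the random observable
\begin{equation}\label{eq:AU}
A_U:=\mc M_U\big(\mc M^{-1}(O)\big),\qquad\text{which satisfies}\quad \E_U A_U=O .
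\end{equation}
Indeed, the outcome $\mb b$ yields the estimate $\tr[O\mc M^{-1}(\Pi_{U,\mb b})]=\tr[\mc M^{-1}(O)\Pi_{U,\mb b}]$, and this is the eigenvalue of $A_U$ on $\Pi_{U,\mb b}$.

\begin{definition}[\cite{HKP,ZL}]
For a state $\sigma$ and an observable $O$, let
\begin{equation}\label{eq:Gamma}
\Gamma_1(\sigma,O):=\E_U\tr(\sigma A_U^2),\qquad
\Gamma_2(\sigma,O):=\E_U\big[\tr(\sigma A_U)^2\big].
\end{equation}
The shadow-norm and the cross-shadow-norm are given by $\|O\|^2_{\mathrm{shadow}}=\max_\sigma\Gamma_1(\sigma,O)$ and $\|O\|^2_{\mathrm{Xshadow}}=\max_\sigma\Gamma_2(\sigma,O)$.
\end{definition}
Expanding $A_U$ in the projectors $\Pi_{U,\mb b}$ turns Eq.~\eqref{eq:Gamma} into the sums over bit strings that define $\Gamma_1$ and $\Gamma_2$ in Ref.~\cite{ZL}.

\begin{theorem}\label{th:general}
For every ensemble with invertible $\mc M$,
\begin{align}
\Var[\tr(O\hat\rho)]
&=\frac1M\Big[\frac1K\Gamma_1(\rho,O_0)+\Big(1-\frac1K\Big)\Gamma_2(\rho,O_0)-\tr(O_0\rho)^2\Big]\label{eq:var}\\
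&\leq\frac1M\Big[\frac1K\|O_0\|^2_{\mathrm{shadow}}+\Big(1-\frac1K\Big)\|O_0\|^2_{\mathrm{Xshadow}}\Big].\label{eq:varbound}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:general}. Since the variance $\tr(\sigma A_U^2)-\tr(\sigma A_U)^2$ is nonnegative for each $U$, we also have
\begin{equation}\label{eq:mono}
\Gamma_2(\sigma,O)\leq\Gamma_1(\sigma,O).
\end{equation}
This is the observation of Ref.~\cite{HW} in the present notation.

\section{The variance for Pauli measurements}
In this section, the observable is a Pauli operator $P$ of weight $w$, that is, with exactly $w$ factors different from $\id_2$.

\begin{prop}\label{prop:Pauli}
Under Pauli measurements, every state $\sigma$ satisfies
\begin{equation}
\Gamma_1(\sigma,P)=3^w,\qquad \Gamma_2(\sigma,P)=3^w\tr(\sigma P)^2 .
\end{equation}
In particular, $\|P\|_{\mathrm{Xshadow}}=3^{w/2}$.
\end{prop}
The reason, given in Appendix~\ref{app:Pauli}, is that $A_U$ takes only the values $3^wP$ and $0$. Substitution into Eq.~\eqref{eq:var} proves the next theorem for $w\geq1$. For $w=0$ both of its sides vanish.

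\begin{theorem}\label{th:Pauli}
Under Pauli measurements, a Pauli operator $P$ of weight $w$ has
\begin{equation}
\Var[\tr(P\hat\rho)]=\frac1M\Big[\frac{3^w}{K}+\Big(1-\frac1K\Big)3^w\tr(P\rho)^2-\tr(P\rho)^2\Big].
\end{equation}
\end{theorem}

\section{The variance for Clifford measurements}
In this section, $U$ is a uniform $n$-qubit Clifford and the observable is arbitrary.

\begin{prop}\label{prop:Cl}
Under Clifford measurements, the operator $A_U$ of a traceless observable $O_0$ satisfies
\begin{equation}\label{eq:square}
\E_U A_U^2=\frac{D+1}{D+2}\Big(\|O_0\|_2^2\,\id+2O_0^2\Big).
\end{equation}
Consequently, $\Gamma_2(\sigma,O_0)\leq\Gamma_1(\sigma,O_0)\leq3\|O_0\|_2^2$ for every state $\sigma$.
\end{prop}
Eq.~\eqref{eq:square} is the identity that Ref.~\cite{HKP} derives from the 3-design theorem. By Eq.~\eqref{eq:keep}, its left side depends only on how often one or two given Pauli operators are measured. The following lemma supplies these two numbers.

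\begin{lemma}\label{lem:count}
Let $U$ be a uniform Clifford, and let $P,Q$ be commuting Pauli operators with $Q\notin\{\id,P\}$. Then
\begin{equation}
\Pr[\,Q\in S_U\mid P\in S_U\,]=
\begin{cases}
1/(D+1), & P=\id,\\
2/(D+2), & P\neq\id.
\end{cases}
\end{equation}
\end{lemma}
As $\id\in S_U$ always holds, the first case says that $\Pr[Q\in S_U]=1/(D+1)$ for all $Q\neq\id$. In particular, the condition in the second case has positive probability. Lemma~\ref{lem:count} and Proposition~\ref{prop:Cl} are proved in Appendix~\ref{app:Cl}. Together with Eq.~\eqref{eq:varbound}, the proposition gives the main bound.

\begin{theorem}\label{th:Cl}
Under Clifford measurements, for all $n,M,K\geq1$, every state $\rho$ and every observable $O$,
\begin{equation}
\Var[\tr(O\hat\rho)]\leq\frac1M\Big[\frac3K+\Big(1-\frac1K\Big)c\Big]\|O_0\|_2^2=\frac3M\|O_0\|_2^2,\qquad\text{with } c=3.
\end{equation}
\end{theorem}
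In Ref.~\cite{ZL}, $c$ is an unspecified constant with $\Gamma_2\leq c\|O_0\|_2^2$. Appendix~\ref{app:more} shows that $3$ is the smallest such constant. It also shows that keeping the last term of Eq.~\eqref{eq:var} lowers the constant in the variance bound to the optimal value $2$.

\section{Conclusion and outlook}
The variance theorems of multi-shot shadow estimation follow from the commutation rules of Pauli operators and one double count. The only symmetry that the count uses is the exchange of two anticommuting Pauli operators. It would be interesting to know whether an approximate form of this exchange gives useful worst-case bounds for shallow circuits.

Several ingredients are due to others. Theorem~\ref{th:general} is the usual conditioning argument \cite{ZL,HW}. Eq.~\eqref{eq:keep} and the expansion of $\Gamma_1$ in the probabilities $\Pr[P,Q\in S_U]$ appear in Bertoni et al.~\cite{Bertoni}, which is the closest work in method; see also Ref.~\cite{Bu}. The operator form of $\Gamma_1$ is recorded in Ref.~\cite{Faross}, and the multi-shot variance of Pauli observables is also treated in Refs.~\cite{Seif,CK}. The two numbers in Lemma~\ref{lem:count} are standard. They are usually derived by enumerating Lagrangian subspaces, or from the transitivity of the Clifford group on pairs of Pauli operators, which is also the starting point of Webb's 3-design proof \cite{Webb}. The exchange is a symplectic transvection, a familiar tool \cite{KS}. Our contribution is the double count, which obtains both numbers without enumeration or transitivity, and the self-contained proof that results.

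\appendix

\section{Proof of Theorem \ref{th:general}}\label{app:general}
Since $\tr\hat\rho=1$, replacing $O$ by $O_0$ shifts the estimate by a constant, so we may take $O=O_0$. The estimate is the average of $M$ independent copies of the one-round estimate $\hat o$. Given $U$, the variable $\hat o$ is the average of $K$ independent measurements of $A_U$ on $\rho$. Therefore
\begin{equation}
\E[\hat o\mid U]=\tr(\rho A_U),\qquad
\E[\hat o^2\mid U]=\frac1K\tr(\rho A_U^2)+\Big(1-\frac1K\Big)\tr(\rho A_U)^2 .
\end{equation}
Averaging over $U$ and using $\E_UA_U=O_0$ gives Eq.~\eqref{eq:var}. Dropping its last term and maximizing each of the other two over states gives Eq.~\eqref{eq:varbound}.\qed

\section{Proof for Pauli measurements}\label{app:Pauli}
We prove Proposition~\ref{prop:Pauli}. Each qubit is measured along $X$, $Y$ or $Z$, uniformly and independently, so $\Pr[P\in S_U]=3^{-w}$. By Eq.~\eqref{eq:keep}, $A_U=3^wP$ with probability $3^{-w}$, and $A_U=0$ otherwise. As $P^2=\id$, Eq.~\eqref{eq:Gamma} gives $\Gamma_1=3^w$ and $\Gamma_2=3^w\tr(\sigma P)^2$. The latter attains its maximum $3^w$ on an eigenstate of $P$.\qed

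\section{Proofs for Clifford measurements}\label{app:Cl}
\subsection{Proof of Lemma \ref{lem:count}}
Let $x$ be the probability in question. Let $\mc R$ be the set of Pauli operators that commute with $P$ and anticommute with $Q$. We compute the mean of $|\mc R\cap S_U|$, conditioned on $P\in S_U$, in two ways.

\emph{First fix $R\in\mc R$}, and put $H=(Q+R)/\sqrt2$. Then $H=H^\dag=H^{-1}$, $HPH=P$ and $HQH=R$. Moreover $H$ is Clifford, because for every Pauli operator $T$,
\[
HTH=\tfrac12(Q+R)(\pm Q\pm R)\,T\in\{\pm T,\ \pm QRT\}.
\]
Hence $UH$ has the same distribution as $U$, and so $\Pr[R\in S_U\mid P\in S_U]=x$. The mean is thus $|\mc R|\,x$.

\emph{Now fix $U$ with $P\in S_U$.} All of $S_U$ commutes with $P$, so $\mc R\cap S_U$ consists of the elements of $S_U$ that anticommute with $Q$. If $Q\in S_U$, there are none. Otherwise there are $D/2$, because $UQU^\dag$ has a factor $X$ or $Y$ and so anticommutes with half of $\{\id_2,Z\}^{\otimes n}$. Comparing the two counts,
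\begin{equation}\label{eq:double}
|\mc R|\,x=\frac D2\,(1-x).
\end{equation}

It remains to find $|\mc R|$. Define the sign $s(T,R)$ by $TR=s(T,R)RT$. It is multiplicative in $T$, and its sum over all Pauli operators $R$ vanishes unless $T\propto\id$, as one sees qubit by qubit. Neither $Q$ nor $PQ$ is proportional to $\id$. So $|\mc R|=\frac14\sum_R[1+s(P,R)][1-s(Q,R)]$ equals $D^2/2$ if $P=\id$ and $D^2/4$ otherwise. Eq.~\eqref{eq:double} then gives $x=1/(D+1)$ and $x=2/(D+2)$, respectively.\qed

\subsection{Proof of Proposition \ref{prop:Cl}}
Write $O_0=\sum_{P\neq\id}o_PP$ with real $o_P$, and put $v=\sum_Po_P^2=\|O_0\|_2^2/D$. Anticommuting pairs cancel in the square of $O_0$, so
\begin{equation}
O_0^2=v\,\id+B,\qquad B:=\sum_{P\neq Q,\ PQ=QP}o_Po_Q\,PQ .
\end{equation}
By Eq.~\eqref{eq:keep} and Lemma~\ref{lem:count}, $A_U=(D+1)\sum_{P\neq\id}\mb 1[P\in S_U]\,o_PP$. The set $S_U$ contains a given $P\neq\id$ with probability $1/(D+1)$, and a given pair occurring in $B$ with probability $2/[(D+1)(D+2)]$. It never contains an anticommuting pair. Therefore
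\begin{equation}
\E_UA_U^2=(D+1)\,v\,\id+\frac{2(D+1)}{D+2}\,B=\frac{D+1}{D+2}\big(Dv\,\id+2O_0^2\big),
\end{equation}
which is Eq.~\eqref{eq:square}. Taking the trace against $\sigma$ and using $\tr(\sigma O_0^2)\leq\|O_0\|_2^2$ gives $\Gamma_1\leq3\|O_0\|_2^2$. Eq.~\eqref{eq:mono} gives the bound on $\Gamma_2$.\qed

\section{Further consequences}\label{app:more}
\subsection{The optimal constants}
\begin{corollary}
Under Clifford measurements, $\Var[\tr(O\hat\rho)]\leq2\|O_0\|_2^2/M$. For each $K$, no smaller constant works for all $n$. Likewise, no constant smaller than $3$ works for all $n$ in the bound $\Gamma_2(\sigma,O_0)\leq3\|O_0\|_2^2$.
\end{corollary}
\begin{proof}
Let $\{\ket k\}$ be an orthonormal eigenbasis of $O_0$. The unit vector $\ket\phi=\sum_k\sqrt{\bra k\rho\ket k}\,\ket k$ gives $O_0$ and $O_0^2$ the same expectation values as $\rho$ does. Write $O_0$ in an orthonormal basis that begins with $\ket\phi$. Summing the squared moduli of the entries in the first row or first column gives
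\[
2\tr(\rho O_0^2)-\tr(\rho O_0)^2\leq\|O_0\|_2^2 .
\]
By Eqs.~\eqref{eq:var}, \eqref{eq:mono} and \eqref{eq:square},
\[
M\Var[\tr(O\hat\rho)]\leq\|O_0\|_2^2+2\tr(\rho O_0^2)-\tr(\rho O_0)^2\leq2\|O_0\|_2^2 .
\]

For optimality we use the example of Ref.~\cite{HW}, namely $\rho=O=\ket{\mb 0}\bra{\mb 0}$, where $\|O_0\|_2^2=\tr(\rho O_0)=1-1/D$. By Eq.~\eqref{eq:keep}, every $A_U$ is a combination of diagonal Pauli operators, so $\ket{\mb 0}$ is an eigenvector of it. Hence
\[
\Gamma_2(\rho,O_0)=\Gamma_1(\rho,O_0)=\frac{D+1}{D+2}\Big(3-\frac2D\Big)\|O_0\|_2^2,
\qquad
M\Var[\tr(O\hat\rho)]=\frac{2D}{D+2}\|O_0\|_2^2 .
\]
The two coefficients tend to $3$ and $2$ as $D\to\infty$.
\end{proof}

\subsection{The exact value of $\Gamma_2$}
Lemma~\ref{lem:count} also recovers the exact formula of Chen and Zhu \cite[Theorem~3]{CZ}. For all $P,Q\neq\id$, it gives
\[
\Pr[P,Q\in S_U]=\frac{1+D\,\delta_{PQ}+s(P,Q)}{(D+1)(D+2)} .
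\]
Put $a_P=o_P\tr(\sigma P)$, so that $\Gamma_2(\sigma,O_0)=(D+1)^2\sum_{P,Q\neq\id}a_Pa_Q\Pr[P,Q\in S_U]$. Since $\sum_Qa_Q=\tr(\sigma O_0)$ and $\sum_Qs(P,Q)a_Q=\tr(\sigma PO_0P)$, we obtain
\begin{equation}
\Gamma_2(\sigma,O_0)=\frac{D+1}{D+2}\Big[\tr(\sigma O_0)^2+D\sum_{P\neq\id}a_P^2+\sum_{P\neq\id}a_P\tr(\sigma PO_0P)\Big].
\end{equation}

\subsection{Haar random measurements}
Ref.~\cite{ZL} also bounds $\Gamma_2$ for Haar random $U$, as a step towards the Clifford case. Here that bound is a consequence of the Clifford case. A Haar random unitary can be written as $U=CV$, with $V$ Haar random and $C$ an independent uniform Clifford, and $\mc M_{CV}(O_0)=V^\dag\mc M_C(VO_0V^\dag)V$. Fix $V$ and average over $C$. This gives first $\mc M(O_0)=O_0/(D+1)$, and then Eq.~\eqref{eq:square}, by Proposition~\ref{prop:Cl} applied to $VO_0V^\dag$. So Proposition~\ref{prop:Cl} and Theorem~\ref{th:Cl} hold for Haar random measurements as well.

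\end{document}
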